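# Inferring Parsers of Context-Free Languages When One Bracket Is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara showed that an invertible context-free grammar can be inferred in polynomial time from a teacher who knows its skeletons. We ask what remains if the teacher, when asked to parse a sentence, may leave out one bracket of its own choosing. The teacher never gives a false bracket, and all examples are completely bracketed.

We show that the loss cannot be confined to that bracket, even for unambiguous invertible grammars of the known language $\{0,1\}^m$. No algorithm with polynomially many queries and context-free conjectures of polynomial size can guarantee to miss only $o(m/\log m)$ brackets per sentence. This bound is unconditional. It is tight for the subclass in which we prove it, where a finite automaton determines the shape of the skeleton.

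If pseudorandom functions exist in $NC^1$, a parser of any form inferred in polynomial time can be forced to miss $m^{1-\varepsilon}$ brackets. With $m^{\varepsilon}$ omissions it can be forced to miss almost all of them. Under the same assumption, one omission makes even the language of an ambiguous invertible grammar unpredictable.

## 1. Introduction

In this paper, we study the inference of parsers from structural descriptions that are almost complete. Sakakibara [16] argued that an inferred grammar must assign the intended structure to its sentences if it is to serve as a parser. He gave a polynomial-time algorithm that achieves this, using an oracle that judges every skeleton exactly.

A real informant may be less decided. Consider the two skeletons

$$[\,[\,[a\,b]\,c\,]\,[d\,e]\,] \qquad\text{and}\qquad [\,[a\,b]\,[\,c\,[d\,e]\,]\,].$$

An informant who is unsure where $c$ belongs will answer

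$$[\,[a\,b]\;c\;[d\,e]\,].$$

Every bracket in this answer is right, and only one is missing. We cannot expect to recover a bracket that is always withheld. It is natural, however, to expect an inferred parser about as good as its teacher. So we ask: *if the teacher omits at most one bracket per sentence, how many brackets must an efficiently inferred parser miss?*

For sentences of length $m$, and omissions chosen adversarially, we prove the following.

1. With polynomially many queries and context-free conjectures of polynomial size, an error of $o(m/\log m)$ brackets is unattainable. An error of $m^{1-\varepsilon}$ requires $2^{m^{\Omega(1)}}$ queries or nonterminals. No bound on computation time is assumed (Section 5).
2. The grammars used in this proof are *finite-state*: a small finite automaton determines the shape of each skeleton. For such grammars, an error of $\gamma m/\log m$ is attainable in polynomial time for every fixed $\gamma>0$ (Section 6).
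3. If pseudorandom functions exist in $NC^1$, an error of $m^{1-\varepsilon}$ is unattainable in polynomial time whatever form the parser takes. If $m^\varepsilon$ brackets may be omitted, the parser finds only a vanishing fraction of the brackets. For ambiguous grammars, one omission prevents prediction of the language itself (Section 7).

One cannot simply let a hard problem choose between two very different skeletons. The teacher's answers would reveal the choice, and queries would then solve the problem. Instead, we let the skeleton change one bracket at a time with the value of a counter. The grammar counts, with a small secret error, something that no small grammar can count exactly. The omitted bracket conceals that error. The learner then sees a teacher whom no small grammar imitates, although the target is small.

## 2. Basic definitions of brackets and oracles

The terminal alphabet is $\{0,1\}$, and logarithms are to base 2.

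**Definition** A *skeleton* is a derivation tree with its nonterminal labels erased. Its *shape* is obtained by erasing the terminals as well. A *bracket* of a tree is an interval $[i,j]$, $i<j$, consisting of the positions of the terminals below some node.

A tree with $m$ terminals has at most $m-1$ brackets, and any two are nested or disjoint. A binary shape has exactly $m-1$, and we identify it with its set of brackets. The *left comb* has the brackets $[1,i]$, and the *right comb* has the brackets $[i,m]$.

**Definition** A grammar is *binary* if every right side consists of two symbols, terminal or nonterminal. It is *invertible* if no two productions have the same right side. A *target of length $m$* is an unambiguous invertible binary grammar $G$ with $L(G)=\{0,1\}^m$. We write $\beta(w)$ for the shape that $G$ assigns to $w$.

The target is *finite-state of size $n$* if it has at most $n$ nonterminals and $\beta(w)$ depends only on the state reached on $w$ by some deterministic finite automaton with at most $n$ states.

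The learner knows $m$, and hence the language. Only the structure has to be inferred.

**Definition** A *$k$-partial oracle* for a target is a fixed function PARSE on $\{0,1\}^m$ such that

$$\mathrm{PARSE}(w)\subseteq\beta(w),\qquad |\beta(w)\setminus \mathrm{PARSE}(w)|\le k .$$

For $k=0$, this oracle answers the structural membership queries of [16]. An invertible grammar with $n$ nonterminals is a deterministic skeletal automaton with $n+1$ states, so the algorithm of [16, 17] applies. For $k=1$, the oracle still answers the membership query for all but at most two of the binary skeletons of each sentence.

**Definition** A tree *misses* the brackets of a shape $T$ that it does not have. A context-free grammar $H$ is *$e$-accurate for $(w,T)$* if $w\in L(H)$ and every derivation tree of $w$ in $H$ misses at most $e$ brackets of $T$. It is *$e$-accurate* if it is so for $(w,\beta(w))$ for all $w\in\{0,1\}^m$.

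The oracle $\mathrm{EQ}_e(H)$ answers "yes" if $H$ is $e$-accurate. Otherwise it returns a *counter-example*, that is, a pair $(w,\beta(w))$ for which $H$ is not $e$-accurate.

A conjecture $H$ may be any context-free grammar. Counter-examples are completely bracketed. Each one exhibits a true skeleton that $H$ lacks or a false skeleton that $H$ generates. Our lower bound therefore also holds for the structural equivalence queries of [17].

## 3. Finite automaton and context-free grammar

**Definition** For $2\le p\le m-1$, let $U_p$ be the shape whose root joins a left comb on the first $p$ leaves to a right comb on the others:

$$U_p=\{[1,m]\}\cup\{[1,i]:2\le i\le p\}\cup\{[i,m]:p<i<m\}.$$

**Lemma 3.1** *Let $p<p'$. Then $|U_p\setminus U_{p'}|=p'-p$. For any tree with $m$ terminals, the numbers of brackets it misses in $U_p$ and in $U_{p'}$ add up to at least $p'-p$. This remains true if we count only brackets whose right end exceeds $p$.*

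(Proof) The first assertion is immediate. For $p<i\le p'$, the brackets $[i,m]\in U_p$ and $[1,i]\in U_{p'}$ are neither nested nor disjoint. So the tree misses one of them. □

**Definition** A *$k$-path with header $h$* is a sequence $T_0,\dots,T_K$ of binary shapes with $m$ leaves such that

a) every $T_j$ contains $[1,2],\dots,[1,h]$,

b) $|T_j\setminus T_{j+1}|\le k$ for $0\le j<K$.

All these shapes have $m-1$ brackets, so also $|T_{j+1}\setminus T_j|\le k$. We put $T_{K+1}=T_K$.

**Proposition 3.2** *Let $T_0,\dots,T_K$ be a $k$-path with header $h$. Let $M$ be a deterministic finite automaton with state set $Q$ whose state does not change after the first $h$ symbols, and let $\mathrm{out}:Q\to\{0,\dots,K\}$. Then there is a finite-state target of size $(K+1)m|Q|$ such that $\beta(w)=T_{\mathrm{out}(q)}$, where $q$ is the state reached on $w$.*

(Proof) Let $\delta$ and $q_0$ be the transition function and initial state of $M$. We assign a state $q(s)$ to every binary skeleton $s$. For a leaf $a$, put $q(a)=\delta(q_0,a)$. If $s$ has subtrees $s_1,s_2$, put

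$$q(s)=\begin{cases}\delta(q(s_1),s_2)&\text{if $s_1$ is a leaf or a left comb, and $s_2$ is a leaf,}\\ q(s_1)&\text{otherwise.}\end{cases}$$

The nonterminals are the pairs $(T,q)$, where $q\in Q$ and $T$ is the shape of a subtree, with at least two leaves, of some $T_j$. The shape and state of $s$ are determined by the pairs, or terminals, belonging to $s_1$ and $s_2$. Take these determinations as the productions. The resulting grammar is binary and invertible, and $(T,q)$ generates exactly the skeletons with shape $T$ and state $q$.

If $s$ has shape $T_j$ and frontier $w$, then $q(s)$ is the state reached on a prefix of $w$ of length at least $h$. This is the state reached on $w$.

Among the nonterminals whose shapes have $m$ leaves, keep only the pairs $(T_{\mathrm{out}(q)},q)$, and merge them into one start symbol. They occur on no right side, so invertibility is preserved. Every $w$ now has exactly one skeleton, of the required shape. By invertibility it has exactly one derivation tree. □

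## 4. Approximate counting automaton

Fix positive integers $\ell,d,\tau,b,K$, and put

$$r=K\tau,\qquad h=r\ell d.$$

Fix also a $k$-path $T_0,\dots,T_K$ with header $h$. We divide the first $h$ symbols of a sentence into $r$ *blocks* of length $\ell d$.

**Definition** A block is *clean* if it has the form $x^d$ with $x\in\{0,1\}^\ell$. A *test of width $W$* is a deterministic automaton that reads one block and has at most $W$ states at each position. Given a test, the *ideal count* $c(w)$ is the number of clean blocks of $w$ that pass it.

The clean blocks form a linear subspace of $\mathbb F_2^{\ell d}$. Choose $\rho=(\rho_1,\dots,\rho_r)$ by taking independent uniformly random linear maps $\rho_i:\mathbb F_2^{\ell d}\to\mathbb F_2^b$ that vanish on this subspace.

**Definition** The *real count* $c_\rho(w)$ is the number of indices $i$ such that the $i$-th block $z$ passes the test and satisfies $\rho_i(z)=0$. Clearly $c_\rho(w)\ge c(w)$. The sentence $w$ is *tame* for $\rho$ if $c_\rho(w)<c(w)+\tau$.

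**Lemma 4.1** *For each fixed $w$, the probability that $w$ is not tame is at most $(r2^{-b})^\tau$.*

(Proof) If the $i$-th block $z$ is not clean, then $\rho_i(z)$ is uniform. A sentence that is not tame has $\tau$ such blocks mapped to zero. The probability of this is at most $\binom r\tau 2^{-b\tau}$. □

An automaton computes $c_\rho$ by storing its position, the count so far, the partial value of $\rho_i$, and the state of the test. So Proposition 3.2 gives a finite-state target $G_\rho$ with

$$\beta_\rho(w)=T_{\lfloor c_\rho(w)/\tau\rfloor},$$

whose size is

$$(K+1)\,m\,(h+1)(r+1)\,2^bW. \tag{1}$$

**Definition** Put $i(w)=\lfloor c(w)/\tau\rfloor$. The *ideal answer* for $w$ is

$$I(w)=T_{i(w)}\cap T_{i(w)+1}.$$

Let $\mathrm{PARSE}_\rho(w)=I(w)$ if $w$ is tame, and $\mathrm{PARSE}_\rho(w)=\beta_\rho(w)$ otherwise.

Note that $I(w)$ does not depend on $\rho$.

**Lemma 4.2** *$\mathrm{PARSE}_\rho$ is a $k$-partial oracle for $G_\rho$. If $w$ is tame and $\tau$ divides $c(w)$, then $\beta_\rho(w)=T_{i(w)}$.*

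(Proof) For tame $w$ we have $c(w)\le c_\rho(w)<c(w)+\tau$. Hence $\lfloor c_\rho(w)/\tau\rfloor$ is $i(w)$ or $i(w)+1$, and it is $i(w)$ when $\tau$ divides $c(w)$. In either case $I(w)$ is a subset of $\beta_\rho(w)$ that lacks at most $k$ brackets. For other $w$, nothing is omitted. □

## 5. Lower bound for inferring grammars

Put $\mu=\lceil\log m\rceil$. Throughout this section, $k$ and $t$ are positive integers and $e\ge0$, with

$$k\le t^2\mu\le \frac m{128},\qquad e<\frac{km}{512\,t^2\mu}. \tag{2}$$

We use the construction of Section 4 with the test of width 1 that passes every block, and with

$$d=2,\quad \ell=8t\mu,\quad \tau=2t,\quad b=2\mu,\quad K=2\Big\lfloor \frac{m}{128t^2\mu}\Big\rfloor .$$

Then

$$h=32t^2\mu K\le m/2,\qquad kK\le m/64,\qquad e<kK/4 .$$

The last inequality holds because $K\ge m/(128t^2\mu)$. Put $T_j=U_{m-1-kj}$. Since $m-1-kK\ge h$, this is a $k$-path with header $h$.

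We first show that no small grammar follows the ideal count, even roughly.

**Lemma 5.1** *For every context-free grammar $H$ with at most $m^t$ nonterminals, there is a sentence $w_H$ such that $\tau$ divides $c(w_H)$ and $H$ is not $e$-accurate for $(w_H,T_{i(w_H)})$.*

(Proof) Call a word $z$ *isolated* if, for some nonterminals $A,A'$, it is the only word of its length with $A\Rightarrow^*A'z$. There are at most $m^{2t}$ isolated words of each length. A uniformly random $x\in\{0,1\}^\ell$ therefore has an isolated factor of length at least $\ell/2$ with probability at most

$$\ell^2m^{2t}2^{-\ell/2}<m^{2+2t-4t}\le1 .$$

Fix an $x$ with no such factor, and let $w=(xx)^r0^{m-h}$. Then $c(w)=r$ and $i(w)=K$. If $H$ is not $e$-accurate for $(w,T_K)$, take $w_H=w$. Otherwise let $D$ be a derivation tree of $w$. It misses at most $e$ brackets of $T_K$.

Suppose the first half of a block occupies the positions $a+1,\dots,a+\ell$. Call the block *usable* if $D$ has brackets $[1,p]$ and $[1,p']$ with

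$$a+2\le p<p'\le a+\ell,\qquad p'-p\ge \ell/2 .$$

If the block is not usable, then $D$ has at most $\ell/2$ of the $\ell-1$ brackets $[1,a+2],\dots,[1,a+\ell]$, and so misses at least $\ell/4$ of them. These brackets belong to $T_K$, and they are different for different blocks. Hence the number of blocks that are not usable is at most

$$4e/\ell<kK/\ell\le tK/8<r/2 .$$

Choose exactly $r/2$ usable blocks. In each, let $A'$ and $A$ be the labels of nodes with brackets $[1,p]$ and $[1,p']$. The part of $D$ between these nodes derives $A\Rightarrow^*A'z$, where $z$ is a factor of $x$ of length at least $\ell/2$. Since $z$ is not isolated, we may replace this part by a derivation $A\Rightarrow^*A'z'$ with $z'\ne z$ and $|z'|=|z|$.

The parts belonging to different blocks are disjoint, so all the replacements can be made together. We obtain a derivation tree $D'$ of a sentence $w'$ of length $m$. In every chosen block the first half has changed and the second has not. Thus $c(w')=r/2=\tau K/2$, which is a multiple of $\tau$, and $i(w')=K/2$.

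The trees $D$ and $D'$ have the same brackets with right end greater than $h$. By Lemma 3.1, applied to $T_K$ and $T_{K/2}$, the tree $D'$ misses at least $kK/2-e>e$ brackets of $T_{K/2}$. Take $w_H=w'$. □

**Theorem 5.2** *Assume (2), and consider any randomized learner, with no bound on its computation time. Say that it succeeds if it outputs an $e$-accurate grammar after at most $m^t$ queries, and its output and all its conjectures have at most $m^t$ nonterminals. There are a finite-state target of length $m$ and size $4m^6$, a $k$-partial oracle, and an oracle $\mathrm{EQ}_e$ for which the learner succeeds with probability at most $2m^{-t}$.*

(Proof) By (1) and $2^b<4m^2$, every $G_\rho$ has size at most $4m^6$. By Lemma 4.1, a fixed sentence fails to be tame with probability at most $m^{-2t}$.

Fix a choice of $w_H$ for every $H$ covered by Lemma 5.1. The *ideal teacher* answers $\mathrm{PARSE}(w)$ by $I(w)$ and $\mathrm{EQ}_e(H)$ by $(w_H,T_{i(w_H)})$.

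The *real teacher* for $G_\rho$ uses $\mathrm{PARSE}_\rho$. It answers $\mathrm{EQ}_e(H)$ as the ideal teacher does whenever $w_H$ is defined and tame. This answer is a valid counter-example by Lemmas 4.2 and 5.1. In all other cases it gives any valid answer.

Fix the learner's random choices and run it with the ideal teacher. Stop the run if it exceeds one of the bounds in the theorem. Collect the sentences submitted to PARSE, together with $w_H$ for every conjecture and for the output. There are at most $m^t+1$ of these sentences, and they do not depend on $\rho$. So all of them are tame except with probability

$$(m^t+1)m^{-2t}\le2m^{-t}.$$

When all are tame, the run with the real teacher is the same run. The learner then either exceeds a bound, gives no output, or outputs a grammar $H$ that is not $e$-accurate for $(w_H,\beta_\rho(w_H))$. Averaging over the learner's random choices and then fixing $\rho$ proves the theorem. □

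**Corollary 5.3** *Let the oracle omit at most one bracket per sentence.*

*a) If $e(m)=o(m/\log m)$, no learner finds $e(m)$-accurate grammars for all finite-state targets of size $n$ with the number of queries and the size of conjectures polynomial in $n$ and $m$.*

*b) For fixed $0<\varepsilon<1$ and large $m$, accuracy $m^{1-\varepsilon}$ requires at least $2^{m^{\varepsilon/3}}$ queries or nonterminals in the worst case, for targets of size $4m^6$.*

(Proof) Take $k=1$. In a), condition (2) holds for every fixed $t$ and all large $m$. In b), take $t=\lfloor m^{\varepsilon/3}\rfloor$. □

## 6. Inductive inference algorithm for finite-state targets

We now show that $m/\log m$ is the right order for finite-state targets.

### 6.1 The algorithm

Choose an integer $B\ge1$. Divide the $m$ positions into $\nu=\lceil m/B\rceil$ consecutive segments of length at most $B$, and put $e=k(\nu+1)$. For $0\le i\le\nu$, the algorithm keeps a set $S_i$ of words filling the first $i$ segments and a set $E_i$ of words filling the remaining segments.

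**Definition** Two sentences *clash* if the union of their PARSE answers has more than $m-1$ brackets. Two words $u,u'$ filling the first $i$ segments are *separated* if $uv$ and $u'v$ clash for some $v\in E_i$.

**(Algorithm of inductive inference from a $k$-partial oracle)**

```
S_0 := {empty word};  all other S_i and all E_i := ∅;
do forever
   for i := 1 to ν, each u in S_{i-1}, each word z filling segment i
      if uz is separated from every member of S_i then add uz to S_i;
      next(u,z) := a member of S_i that is not separated from uz;
   construct the conjecture H from next;
   if EQ_e(H) answers "yes" then output H and halt;
   let z_1...z_ν be the sentence returned, divided into segments;
   u_0 := empty word;  u_i := next(u_{i-1},z_i) for i = 1,...,ν;
   find i such that u_{i-1} z_i ... z_ν and u_i z_{i+1} ... z_ν clash;
   add z_{i+1}...z_ν to E_i;
end.
```

**Definition** (construction of the conjecture) The table `next` defines a deterministic finite automaton. Its states are the pairs consisting of a member of some $S_i$ and a partly read segment. Its final states are the members $f$ of $S_\nu$. Extend each $\mathrm{PARSE}(f)$ to a binary shape $T_f$.

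The grammar $H$ has a nonterminal $(f,v,q,q')$ for every final state $f$, node $v$ of $T_f$, and pair of states $q,q'$. If $v$ has children $v_1,v_2$, the productions are

$$(f,v,q,q')\to(f,v_1,q,q'')\,(f,v_2,q'',q')$$

for all states $q''$. If $v$ is a leaf, there is a production $(f,v,q,q')\to a$ for each transition from $q$ to $q'$ on $a$. The start symbol has a production to $(f,\text{root of }T_f,q_0,f)$ for each $f$, where $q_0$ is the initial state.

Thus a sentence leading to $f$ has exactly one derivation tree in $H$, and its brackets are those of $T_f$.

### 6.2 Correctness and complexity

**Theorem 6.1** *For a finite-state target of size $n$ and any $k$-partial oracle, the algorithm outputs a $k(\lceil m/B\rceil+1)$-accurate grammar in time polynomial in $n$, $m$ and $2^B$.*

(Proof) Suppose $u$ and $u'$ lead to the same state of the target's finite automaton. Then $\beta(uv)=\beta(u'v)$ for all $v$, so $u$ and $u'$ are never separated. The members of $S_i$ are pairwise separated, and remain so as $E_i$ grows. Hence $|S_i|\le n$.

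Every answer has at least $m-1-k$ brackets. Therefore, if $w$ and $w'$ do not clash,

$$|\mathrm{PARSE}(w)\setminus\mathrm{PARSE}(w')|\le k .$$

For a counter-example $w$, put $w_i=u_iz_{i+1}\cdots z_\nu$. Then $w_0=w$, and the tree that $H$ assigns to $w$ contains $\mathrm{PARSE}(w_\nu)$. If no consecutive pair $w_{i-1},w_i$ clashed, this tree would miss at most $k+\nu k=e$ brackets of $\beta(w)$. So the required index $i$ exists.

After $E_i$ is extended, the words $u_{i-1}z_i$ and $u_i$ are separated, whereas before they were not. This happens at most once for each triple $(u_{i-1},z_i,u_i)$. There are thus at most $\nu n^22^B$ counter-examples. The tables, the conjectures and the work in each round are all polynomial in $n$, $m$ and $2^B$. □

**Corollary 6.2** *Let $1\le k\le\log m$. For finite-state targets, $k$-partial oracles and context-free conjectures, accuracy $\gamma km/\log m$ is attainable in polynomial time for every fixed $\gamma>0$ and all large $m$. Accuracy $o(km/\log m)$ is not.*

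(Proof) Use Theorem 6.1 with $B=\lceil(2/\gamma)\log m\rceil$, and Theorem 5.2 with $t$ an arbitrary constant. □

## 7. Parsers of arbitrary form

Theorem 5.2 concerns conjectures that are small grammars. Without such a restriction, few queries suffice. One can predict for each sentence the skeleton favored by the largest number of remaining targets, and each counter-example then eliminates at least half of them. To exclude all efficient parsers, we use a computational assumption.

**Assumption (PRF)** There is a polynomial-time computable family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with the following properties.

a) No probabilistic polynomial-time algorithm with oracle access distinguishes $F_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage.

b) For each fixed key, each output bit has a circuit of fan-in two and depth $O(\log\lambda)$.

Naor and Reingold [11] construct such families from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

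We also use Barrington's theorem [6]: a circuit of fan-in two and depth $D$ is simulated by a branching program of width 5 and length at most $4^D$, each instruction of which reads one input bit. A program of length $d$ gives a test of width 5 on blocks, which executes the $i$-th instruction on the $i$-th of the $d$ words in the block. On a clean block $x^d$, this test evaluates the circuit at $x$.

### 7.1 Prediction of skeletons

**Definition** A *predictor* is a probabilistic algorithm that runs in time polynomial in $m$ and the size of the target. It may draw examples $(w,\beta(w))$, with $w$ taken from a fixed distribution, and it may call PARSE. It then receives a new sentence from the same distribution and outputs a tree for it without further queries.

Apply Section 4 with $\ell=2\lambda$ and the predicate "$y=F_\kappa(x)$" on words $xy$. It has a test of width 5 with $d$ polynomial in $\lambda$, and by padding we may take $d$ independent of $\kappa$. Put

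$$\tau=\lambda,\qquad b=\lceil\log r\rceil+1,\qquad g=2\lambda^2d,$$

so that $h=Kg$.

Let $K$ and $m$ be polynomially bounded in $\lambda$. Let the $k$-path and a nonempty set $J\subseteq\{0,\dots,K\}$ be computable in polynomial time. By (1), the target has polynomial size.

A random sentence is drawn as follows. Choose $j\in J$ uniformly. Each block is $(xy)^d$ with a fresh uniform $x$. In the first $j\tau$ blocks $y=F_\kappa(x)$, and in the others $y$ is uniform. The remaining $m-h$ symbols are zeros.

**Lemma 7.1** *Let $f(T,T')\in[0,1]$ be a polynomial-time computable score of a tree $T$ against a shape $T'$. For random $\kappa$ and $\rho$, the expected score of any predictor against the true shape is at most*

$$\max_T\ \frac1{|J|}\sum_{j\in J}f(T,T_j)+\lambda^{-\omega(1)} .$$

(Proof) We change the experiment in three steps.

First, use $T_j$ as the shape of every sentence drawn with index $j$, including the final one. All blocks of such a sentence are clean. So its true shape differs from $T_j$ only if some uniform $y$ equals $F_\kappa(x)$. This has probability at most $r2^{-\lambda}$ per sentence.

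Second, answer every query by $I(w)$. The resulting experiment does not depend on $\rho$. By Lemma 4.1, each of its polynomially many queries fails to be tame with probability at most $2^{-\lambda}$. If all are tame, it agrees with the previous experiment.

The experiment can now be run in polynomial time with only oracle access to $F_\kappa$. Indeed, to compute $c(w)$ one checks directly which blocks are clean, and calls the oracle on those.

Third, replace $F_\kappa$ by a random function. The expected score changes negligibly, since otherwise accepting with probability equal to the score would contradict the assumption.

In the last experiment, except with negligible probability, the words $x$ in the final sentence are distinct and have not previously been submitted to the function. Given this event, all its words $y$ are independent and uniform whatever $j$ is. The predictor's output is then independent of $j$, which gives the bound. □

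**Theorem 7.2** *Assume (PRF), and fix $0<\varepsilon<1$. There is $\delta>0$ such that, for every predictor, each of the following holds for infinitely many $m$, with some finite-state target of size polynomial in $m$ and some distribution.*

*a) With a suitable 1-partial oracle, the output misses more than $m^{1-\varepsilon}$ brackets with probability $1-o(1)$.*

*b) With a suitable $m^\varepsilon$-partial oracle, the expected number of correct brackets in the output is at most $m^{1-\delta}$.*

(Proof) It suffices to prove the bounds for random $\kappa$ and $\rho$, and then fix them.

a) Take

$$K=g^C,\qquad m=h+K+1,\qquad T_j=U_{m-1-j},\qquad J=\{0,\dots,K\}.$$

For a sufficiently large integer constant $C$, we have $K\ge m^{1-\varepsilon/2}$ for all large $\lambda$.

Let the score be 1 if at most $e=m^{1-\varepsilon}$ brackets are missed, and 0 otherwise. By Lemma 3.1, a fixed tree scores 1 for at most $2e+1$ values of $j$. By Lemma 7.1, the predictor scores 1 with probability at most $3m^{-\varepsilon/2}+o(1)$.

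b) Take

$$a=g^C,\qquad K=(g-1)a,\qquad m=g^{C+3},$$

so that $h<m/g$. For $0\le i<g$, let $V_i$ be the shape whose root joins a left comb on the first $h+i$ leaves to a left comb on the others.

A binary shape other than the left comb has a subtree $(X\,(Y\,Z))$ rooted on its leftmost branch. Replacing it by $((X\,Y)\,Z)$ changes one bracket. It creates a bracket beginning at position 1 and destroys no such bracket. Passing through the left comb, we can therefore go from $V_i$ to $V_{i+1}$ in at most $2m$ single changes, keeping $[1,2],\dots,[1,h]$ throughout.

Group these changes into $a$ steps of at most $k=2m/a=2g^3$ changes each. This gives a $k$-path with $T_{ia}=V_i$. If $\varepsilon(C+3)>3$, then $k\le m^\varepsilon$ for large $\lambda$.

Let $J=\{0,a,\dots,(g-1)a\}$, and let the score be the number of correct brackets divided by $m$. All but at most $h+g$ brackets of $V_i$ begin at position $h+i+1$, and these belong to no other $V_{i'}$. So every tree $T$ satisfies

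$$\frac1g\sum_{i<g}|T\cap V_i|\le h+g+\frac mg\le\frac{3m}g .$$

Lemma 7.1 now gives the assertion with $\delta=1/(C+4)$. □

### 7.2 Prediction of the language

The algorithm of [16] also handles ambiguous invertible grammars of an unknown language. For these we extend the oracle as follows.

**Definition** A *1-partial oracle* for a binary grammar returns, on $w$, a list of bracket sets. Every listed set is obtained from a skeleton of $w$ by omitting at most one bracket, and every skeleton of $w$ gives some listed set in this way.

In particular, the list is empty exactly when $w$ is not a sentence.

**Theorem 7.3** *Assume (PRF). No polynomial-time learner with a 1-partial oracle predicts membership in the languages of invertible binary grammars, under every distribution, with non-negligible advantage. This holds even if its random examples come with complete lists of skeletons.*

(Proof) Take a test of width 5 that computes the first bit of $F_\kappa(x)$ on $x^d$, where $|x|=\lambda\ge2$. Put $m=1+\lambda d$, and write a word of length $m$ as $w=w_1z$, where $w_1$ is its first symbol. Give $w$ the following skeletons:

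1) the left comb, if $z$ passes the test;

2) the left comb with $[1,i]$ replaced by $[i,i+1]$, for each $i$ with $2\le i\le m-\lambda$ and $w_i\ne w_{i+\lambda}$.

A deterministic skeletal automaton with $O(m^2)$ states accepts exactly these skeletons. On a subtree with two leaves it stores both symbols. Along the leftmost branch it stores the position and runs the test. If it meets a right subtree on positions $i,i+1$, it stores $i$ and $w_i$ instead, and later compares $w_i$ with $w_{i+\lambda}$. It rejects a second such subtree and all other shapes.

Its transitions are the productions of an invertible binary grammar. The accepting states occur only at length $m$, so they can be merged into one start symbol.

If $z$ is not clean, there is at least one skeleton of kind 2. The oracle then lists the left comb without $[1,i]$, for each $i$ occurring in kind 2. This is a valid answer whether or not kind 1 is present, and it does not depend on $\kappa$. If $z=x^d$, the oracle gives the complete list, which is determined by $F_\kappa(x)$.

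Draw examples $0x^d$ with $x$ uniform. The whole experiment can be run with oracle access to $F_\kappa$. For a random function, the label of the final example is an independent fair bit, except with negligible probability. A non-negligible advantage would therefore contradict the assumption. □

## 8. Discussions

The closest earlier work is that of Sakakibara [16, 17], whose oracle is exact. Later extensions, such as those to cover grammars [10] and structurally unambiguous probabilistic grammars [8], also assume exact structural answers. Partially bracketed data were used by Pereira and Schabes [12] for re-estimation, and by Sakakibara and Muramatsu [19] in a genetic search. Neither method has a polynomial-time guarantee. We know of no earlier bound on how omitted brackets affect the accuracy of a parser inferred with queries.

Several kinds of imperfect teacher are known to be harmless. Independent errors can be removed by repeating queries [18]. Finite automata can be learned under the uniform distribution despite persistent random errors [15]. They can also be learned despite malicious errors, in time polynomial in the total size of the wrongly answered queries [5]. Our teacher differs in that it may withhold a little on every sentence. In this respect it is nearer to the unreliable boundary queries of Blum, Chalasani, Goldman and Slonim [7].

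Angluin and Kharitonov [4] proved that context-free languages are cryptographically hard to predict from string queries. Theorem 7.3 adapts their device of accepting every malformed word; we mark the defect by one bracket so that the grammar becomes invertible. Their theorem does not give Theorems 5.2 and 7.2, where the language is known and the grammar is unambiguous.

Several other ingredients are borrowed.

- Testing equality by a random fingerprint is standard, and was used for ordered branching programs by Ablayev and Karpinski [1].
- Counter-examples that exclude very few targets are the approximate fingerprints of Angluin [3].
- Answering within a tolerance, independently of the secret, is the method of Kearns's lower bound for statistical queries [9].
- Repeating an input so that a finite automaton can compute on it is due to Pitt and Warmuth [13].
- The algorithm of Section 6 follows Angluin's table [2], with the treatment of counter-examples of Rivest and Schapire [14].

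The new step is to count many fingerprint tests and move the skeleton slowly with the count, so that one bracket hides all their errors.

Three limits should be stated. First, the lower bounds use adversarial omissions and targets whose size grows polynomially with the sentence length. They say nothing about random omissions, or about very long sentences of a fixed grammar. Second, the matching upper bound is proved only for finite-state targets. For general unambiguous grammars, one omission might cost even more than $m/\log m$ brackets. Third, we do not know whether the *language* of an unambiguous grammar can be inferred in polynomial time from a 1-partial oracle and counter-examples.
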